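\documentclass[10pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator*{\prob}{\mathbb{P}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\back}{\mathrm{back}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{From Golden Paths to Search:\\ Reversible Reasoners Are Efficiently Learnable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chain-of-Thought (CoT) data records the path that worked and omits the search that found it. When a problem has many solutions, such a golden path does not even tell a learner where its own attempt went wrong. We prove that search can nevertheless be learned in polynomial time, from one golden path per problem and an outcome validator, provided that the search is \emph{reversible}. This covers softmax policies over frozen features with a one-step backtrack action, as well as Metropolis searches that edit or regenerate whole attempts. For golden paths of length $T$, stochastic gradient descent finds a search whose running time is essentially at most $2T$ times the least congestion of the golden paths in the model class. In particular, it comes within a factor $2T$ of the round-trip time of any teacher in the class whose failed attempts were erased. The same argument turns every mistake-bound learner for pruning rules into one that needs no labeled failures. Under cryptographic assumptions, no efficient learner has such a guarantee if the teacher may backtrack two steps at once, or if round-trip time is replaced by one-way time.
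\end{abstract}

\section{Introduction}

A written solution is what remains of a search after the failed attempts have been thrown away. Shalev-Shwartz and Shashua~\cite{SS} call such a record a \emph{golden path}. They point out that most reasoning data has this form, and they ask what can be learned from it efficiently. The earlier theory of CoT learning~\cite{Malach,Joshi} does not answer this question, because it relies on seeing every step of the teacher's computation.

To see the difficulty, think of a student who owns a textbook proof of an inequality and tries to prove it herself. The book opens with Cauchy--Schwarz. She opens with induction, and an hour later she is stuck. Perhaps induction cannot work. Perhaps it can, and she went wrong on the tenth line. The book does not say. If each step can be taken in several correct ways, she will leave the book's path almost at once on every problem, whether she is right or wrong.

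The diligent learner of~\cite{SS} assumes that one can learn to jump back to the last correct prefix. It obtains labels for this by treating a prefix as incorrect when its own bounded search fails from there. With many solutions such a label may be false. Several later guarantees take the missing feedback as given, in the form of an expert who marks the first error~\cite{Balcan}, an approximate value function~\cite{Rohatgi}, or a reflection signal and complete search transcripts~\cite{Wolf}.

The first contribution of this work is a sufficient condition for learnability that involves no such feedback. The model class should contain a reversible search under which the golden paths have polynomial \emph{congestion}, in the sense of the canonical-path method for Markov chains. Under this condition, stochastic gradient descent (SGD) learns a polynomial-time search (Theorem~\ref{thm:main}). The number of solutions is arbitrary, the initial model may need exponential time, and no next-step predictor or backtracker is assumed to be learnable. A companion result treats all classes of pruning rules that are learnable in the mistake-bound model (Theorem~\ref{thm:prune}).

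The second contribution is the algorithm, which we call the \emph{reversible learner}. It never decides whether one of its own steps was wrong. It starts its search at each point of the golden path, measures how often the search falls back to the problem statement, and reinforces the golden moves across which this quantity drops. One inequality (Lemma~\ref{lem:compare}) shows that this signal is valid against every competing search simultaneously.

Finally, we prove two limits. A teacher that may backtrack by two steps can carry secrets out of the branches that are later erased, and learning becomes cryptographically hard (Theorem~\ref{thm:jump}). It is also hard to compete with a reversible teacher that finds solutions quickly but cannot return from them (Theorem~\ref{thm:oneway}).

\section{Search learnability: a model of learning from golden paths}

A problem $x$ is drawn from an unknown distribution. It comes with a finite connected graph on a set of \emph{states} $\Omega_x$, whose edges are the legal moves. There is a root $r$ and a set of solutions $A_x\not\ni r$. The graph is typically of exponential size. In the basic case it is the tree of partial reasoning chains. A \emph{validator} tests membership in $A_x$.

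A \emph{golden path} is a path $z=(z_0,\dots,z_{|z|})$ from $z_0=r$ to a solution, with $|z|\le T$ moves $e_t=(z_{t-1},z_t)$. Given $x$, it is drawn from an arbitrary unknown distribution. The learner receives i.i.d.\ examples $(x,z)$ and may call the validator on the problems it has received. At test time it gets a fresh problem and its validator, but no golden path. All objects below may depend on $x$, and we usually suppress this.

\begin{definition}[Reversible search]
A reversible search consists of state weights $m(u)>0$ and move weights $c(u,v)=c(v,u)\ge0$, with $\sum_v c(u,v)\le m(u)$. From $u$ it moves to a neighbor $v$ with probability $c(u,v)/m(u)$, and otherwise it stays at $u$. We write $X_0,X_1,\dots$ for a run and $\tau$ for the first time at which it is in $A_x$. Runs start at $r$ unless stated otherwise. The \emph{round-trip time} is the expected time to reach $A_x$ and then, continuing the run, to return to $r$.
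\end{definition}

\begin{definition}[Convex family]
Reversible searches $(m_w,c_w)$, $w\in\reals^d$, with positive weights form an \emph{$L$-convex family} if every $\log m_w(u)$ is convex in $w$, every $\log c_w(u,v)$ is concave in $w$, and all of these functions are $L$-Lipschitz.
\end{definition}

We count sampling a move, calling the validator, and evaluating a sub- or supergradient of a log-weight (written $\nabla$) as one operation each. The two definitions cover familiar architectures.

\begin{example}[A language model with a backtrack action]\label{ex:softmax}
States are chains $u$ of at most $T$ steps. As in~\cite{SS}, the model sees only the problem and the current chain. It either appends a step or takes the action $\back$, which deletes the last step. Action $a$ has probability proportional to
\[
W(u,a)=\mu(u,a)\,e^{\inner{w,\phi(u,a)}} .
\]
Here $\phi$ is an arbitrary feature map, such as the last hidden layer of a frozen transformer placed in the coordinates of $a$. The base weight $\mu$ is fixed and is positive on legal actions. Let $u^-$ be the parent of $u$, and put
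\[
c_w(r,a)=W(r,a),\qquad c_w(u,ua)=c_w(u^-,u)\,\frac{W(u,a)}{W(u,\back)},\qquad m_w(u)=\sum_v c_w(u,v).
\]
These weights reproduce the policy. Each $\log c_w$ is affine, and each $\log m_w$ is a log-sum-exp of affine functions. So the family is $L$-convex with $L=2T\max\|\phi\|$.
\end{example}

\begin{example}[Revision]\label{ex:metropolis}
Take any reversible proposal $(m_0,c_0)$, such as editing one line of a draft, or cutting an attempt and regenerating the rest from a frozen model (compare~\cite{Karan}). Score states by $f_w(u)=\inner{w,\phi(u)}$, and accept a proposed move from $u$ to $v$ with probability $\min\{1,e^{f_w(v)-f_w(u)}\}$. Then
\[
m_w(u)=m_0(u)e^{f_w(u)},\qquad c_w(u,v)=c_0(u,v)\,e^{\min\{f_w(u),f_w(v)\}},
\]
and the family is $L$-convex with $L=\max\|\phi\|$.
\end{example}

\section{What is efficiently learnable from golden paths?}

Let the \emph{load} $F_x(u,v)$ be the expected number of times that the golden path of problem $x$ moves from $u$ to $v$. The learner does not know the loads. They are typically exponentially small, and it sees only one path per problem. The following is the single-source form of the congestion of Diaconis and Stroock~\cite{DS} and Sinclair~\cite{Sinclair}.

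\begin{definition}[Congestion]
For state weights $m\ge0$ and move weights $c>0$, let
\[
\rho_x(m,c)=\Big(\sum_{u\in\Omega_x}m(u)\Big)\cdot\max_{(u,v)}\frac{F_x(u,v)}{c(u,v)} .
\]
For a convex family, write $\rho(w)=\E_x\rho_x(m_w,c_w)$.
\end{definition}

Multiplying $m$ and $c$ by a constant changes neither the search nor its congestion. So $\rho_x\le S$ says that, after rescaling, $c$ dominates the teacher's traffic and the total weight is at most $S$. The model need not predict the teacher's next move, and it need not tell correct states from incorrect ones. Almost all of its weight may lie on dead ends.

Congestion is classically used to show that one given chain is fast. Our main theorem says that the best such bound in a convex family can be attained by learning.

\begin{theorem}\label{thm:main}
Fix an $L$-convex family, a radius $R>0$, a search budget $N\in\mathbb N$ and $\epsilon\in(0,1)$. For every distribution of problems and golden paths, the reversible learner uses $K=\lceil(4RL/\epsilon)^2\rceil$ examples and $\mathrm{poly}(d,T,N,R,L,1/\epsilon)$ operations. It returns a member of the family whose search time $\tau$ on a fresh problem satisfies
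\[
\E\min\{\tau,N\}\;\le\;2T\rho^*+\epsilon N,\qquad\text{where }\rho^*=\inf_{\|w\|\le R}\rho(w).
\]
Consequently $\prob[\tau>N]\le 2T\rho^*/N+\epsilon$. The expectation and probability include the randomness of training.
\end{theorem}

The factor $2T$ is optimal up to a constant for learners that return a member of the family. Indeed, if the only search available is the simple random walk on a path with $T$ edges, then $\rho^*=2T$ and $\E\tau=T^2$.

The theorem does not require the data to come from the family. When they do, it says that the erased part of the search was not needed.

\begin{corollary}\label{cor:erased}
Suppose that the golden paths, of length at most $T$, are obtained by running a search $w^*$ with $\|w^*\|\le R$ until it succeeds and then erasing its loops. If the round-trip time of $w^*$, averaged over problems, is $S$, then the learned search satisfies $\E\min\{\tau,N\}\le 2TS+\epsilon N$.
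\end{corollary}

\begin{proof}
We use the occupation identity~\cite[Proposition 2.3]{AF}. Let an irreducible finite chain with stationary law $\nu$ start at $r$, and let $U>0$ be a stopping time with finite mean and $X_U=r$. Then the expected number of $j<U$ with $X_j=u$ is $\nu(u)\E U$. Take $U$ to be the end of the round trip. Here $\nu=m/\sum_u m(u)$, so the expected number of moves from $u$ to $v$ during the trip is $c(u,v)\E U/\sum_{u'} m(u')$. The golden path consists of some of these moves. Hence $\rho_x\le\E U$.
\end{proof}

Our second result drops convexity. Fix a base reversible search $(m,c)$ with $c>0$. A \emph{pruning rule} $h$ assigns to each problem a set of states $h_x$. The \emph{pruned search} sets $c(u,v)$ to zero unless $u,v\in h_x$. A class $\mathcal H$ of rules is \emph{efficiently learnable with $B$ mistakes}~\cite{Littlestone} if some deterministic polynomial-time algorithm maintains an efficiently computable rule, updates it when shown a labeled pair $(x,u)$ on which the rule errs, and makes at most $B$ updates whenever the labels agree with a member of $\mathcal H$. Examples include halfspaces with weights of polynomial bit length, decision lists, and parities.

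\begin{theorem}\label{thm:prune}
Let $\mathcal H$ be efficiently learnable with $B$ mistakes. Suppose that some $h^*\in\mathcal H$ contains all states of all golden paths, and that $\E_x\rho_x(m\one_{h^*_x},c)\le S$. There is a learner that, from $K$ golden paths and the validator, returns in polynomial time a rule whose pruned search satisfies
\[
\prob[\tau>N]\;\le\;(B+1)\Big(\frac1K+\frac{TS}{N}\Big).
\]
\end{theorem}

For instance, consider any teacher that finds a simple path while staying within a set $h^*_x$ of at most $S_0$ states, in a graph of maximum degree $D$. With $m\equiv1$ and $c\equiv1/D$, the congestion is at most $DS_0$. If the sets $h^*_x$ can be learned online from complete search traces, then golden paths suffice to learn a search with $O(BTDS_0/\epsilon)$ steps. The next example is closer to~\cite{SS} and allows exponentially many golden paths.

\begin{example}[An imprecise critic with hindsight]\label{ex:hindsight}
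Let $\pi_0$ be a frozen generator of $n$-step chains, and let $\gamma\in(0,1]$. A critic $h^*$ reads a complete attempt $y$ and an index $t<n$, and it says whether the first $t$ steps may be kept. Assume the following for each problem.
\begin{enumerate}
\item[(i)] The demonstrated chain begins with a given prefix $u$ with probability at most $\gamma^{-|u|}\pi_0(u)$.
\item[(ii)] The critic approves $(y,t)$ whenever $y_{\le t}$ begins some possible demonstration.
\item[(iii)] For $y\sim\pi_0$, the critic approves $(y,t)$ with probability at most $\kappa\gamma^t$.
\end{enumerate}
Appendix~\ref{app:examples} gives a base search with $T<2n$ and congestion at most $3\kappa n^2/\gamma$. If the class of critics is learnable with $B$ mistakes, Theorem~\ref{thm:prune} thus gives failure probability $\epsilon$ with $O(B\kappa n^3/(\gamma\epsilon))$ attempts.
\end{example}

Suppose that $\pi_0$ extends each correct prefix correctly with probability $\gamma$, and that demonstrations are its successful chains. Then the exact backtracker of~\cite{SS} satisfies these conditions with $\kappa=1$. In general only a $1/\kappa$ fraction of the approved prefixes need to be correct. Note, however, that (iii) asks $\gamma$ to reflect the true rate, whereas in~\cite{SS} it is only a lower bound.

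Both theorems are proved in Section~\ref{sec:learner}. We first explain why other approaches do not give them, and why they cannot be strengthened in two natural ways.

\section{How \emph{not} to learn to search}

\paragraph{Teacher forcing and outcome rewards:}
We add synonyms to the shortest-path example of~\cite{SS}.

\begin{example}\label{ex:parity}
There are four words. Two of them mean $+1$ and two mean $-1$, under an unknown map $s$. The problem $x$ is uniform in $\{\pm1\}^{n\times n}$, where $n$ is even, and $\pi$ is an unknown permutation of $[n]$. A chain has $n$ blocks $a_{i,0},\dots,a_{i,n/2}$, so $T=n(n/2+1)$. It is a solution if, for all $i$,
\[
s(a_{i,j})=s(a_{i,j-1})\,x_{i,\pi(j)}\quad(1\le j\le n/2)\qquad\text{and}\qquad s(a_{i,n/2})=+1 .
\]
The golden path is uniform over the $2^T$ solutions. We use Example~\ref{ex:softmax}. The feature of a word is the one-hot encoding of its position, the previous word and the word itself, tensored with $(1,x_i)$, where $x_i$ is the row of the current block. Words have base weight $1/2$. The action $\back$ has base weight $1$ and feature $0$.
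\end{example}

Appendix~\ref{app:examples} shows that every policy over these features that only moves forward succeeds with probability at most $(1/2+6/\sqrt n)^n$. So teacher forcing fails, even when it is followed by polynomially many samples. With the backtrack action, reinforcement learning started at $w=0$ has an exponentially small chance of seeing a reward. Yet $\rho^*\le11T$ for a polynomial radius $R$, and Theorem~\ref{thm:main} gives a search with $O(T^2)$ steps. Wei and Kim~\cite{Wei} prove a related failure of teacher forcing on a particular family of graphs, where they also show that sign policy-gradient flow learns to backtrack.

\paragraph{Aiming at the demonstrated path:}
Learning as search optimization~\cite{Daume} updates a heuristic when the search loses all correct prefixes, and so it must be able to recognize them. The closest convex method that we know is due to Orseau, Hutter and Lelis~\cite{Orseau}. They minimize a bound on the cost of Levin tree search, namely the length of the demonstrated path divided by its probability under a forward policy. That loss charges the model for not guessing the teacher's synonyms. In Example~\ref{ex:parity} its mean is at least $2^T$ for every forward policy.

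\paragraph{Relying on a supplied critic:}
Rohatgi et al.~\cite{Rohatgi} generalize the Sinclair--Jerrum walk~\cite{SJ} and show that reversible backtracking tolerates large errors in a given value function. The use of such walks for reasoning is their idea. Our question is how to learn the walk when the base model almost never succeeds. Balcan et al.~\cite{Balcan} amplify a weak generator with an online-learned verifier, which is the closest precedent for Theorem~\ref{thm:prune}. They need an expert to label the learner's traces, or else the list of all correct traces for each problem.

\paragraph{Unrestricted backjumps:}
The grammar of~\cite{SS} lets the model jump to any ancestor. This breaks reversibility, and the smallest such extension already defeats every learner.

\begin{theorem}\label{thm:jump}
Assume that one-way functions exist. There is an efficiently computable family of policies as in Example~\ref{ex:softmax}, except that a backtrack action may delete one or two steps, with the following properties. It has $d=T=n$, features of norm at most $\sqrt n$, and steps of at most $n$ bits. For a suitable random $w^*$ of norm $O(\sqrt n\log n)$:
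\begin{itemize}
\item the policy $w^*$ has round-trip time $O(n^2)$ on every problem, and one complete run reveals $w^*$ with probability $1-o(1)$;
\item given its golden paths and the validator, no polynomial-time learner can produce a polynomial-time solver with non-negligible success probability.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:jump}. With one-step backtracking, an abandoned branch always ends at the state where it began. With two kinds of jump, it returns one bit. Long moves are harmless in themselves, as Examples~\ref{ex:metropolis} and~\ref{ex:hindsight} show.

\paragraph{Minimizing the search time directly:}
The search time is not convex once there are two solutions. If the root has two solution children with weights $e^{w}$ and $e^{-w}$ and one dead end with weight $1$, then $\E\tau=1+1/\cosh w$. In fact one cannot efficiently compete with the fastest search in a convex family, even with golden paths from a fast one.

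\begin{theorem}\label{thm:oneway}
Assume that local pseudorandom generators with polynomial stretch exist (Appendix~\ref{app:oneway}). Then no learner has the following guarantee for all families as in Example~\ref{ex:softmax}. Given the loop-erased runs of a policy with $\|w^*\|\le R$ and $\E\tau\le S$ on every problem, it returns a solver with success probability at least $1/2$, and both run in time polynomial in $S,R,L,d,T$ and the input length.
\end{theorem}

Thus Corollary~\ref{cor:erased} needs both reversibility and the return trip.

\section{The Reversible Learner: An Efficient Learner from Golden Paths}\label{sec:learner}

The learner holds a golden path and a run of its own, and it must choose which golden moves to reinforce. The first point of disagreement is usually a synonym, so it is of no use. We use a quantity that the learner can measure by simulation.

Fix a problem and a reversible search $(m,c)$, and let $\sigma=\min\{\tau,N\}$. Define the \emph{return count} of a state and the \emph{drop} across a move by
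\[
V(u)=\E\big[\,\#\{j<\sigma: X_j=r\}\;\big|\;X_0=u\,\big],\qquad
\Delta(u,v)=\frac{(V(u)-V(v))_+}{V(r)} .
\]
We have $V(r)\ge1$, and $V$ vanishes on solutions. So the drops along any golden path sum to at least $1$, and by Cauchy--Schwarz,
\begin{equation}\label{eq:drops}
\sum_{t=1}^{|z|}\Delta(e_t)^2\ \ge\ \frac1T .
\end{equation}

The first lemma is a finite-horizon form of standard facts about Green functions of reversible chains~\cite{AF,LP}. It holds however slowly the search mixes.

\begin{lemma}\label{lem:green}
For a run from the root,
\[
\text{(a)}\quad \E\,\#\{j<\sigma:X_j=u\}\le m(u)\,\frac{V(r)}{m(r)},
\qquad\qquad
\text{(b)}\quad \sum_{(u,v)}c(u,v)\,\Delta(u,v)^2\le\frac{m(r)}{V(r)},
\]
where the sum is over ordered pairs of neighbors.
\end{lemma}

\begin{proof}
Let $p$ be the transition matrix, and let $\nu(u)$ be the left side of (a). For every sequence $r=u_0,\dots,u_j=u$, the symmetry of $c$ gives
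\[
m(r)\prod_{i=1}^j p(u_{i-1},u_i)=m(u)\prod_{i=1}^j p(u_i,u_{i-1}).
\]
Summing over all $j<N$ and all such sequences that avoid $A_x$ gives $m(r)\nu(u)=m(u)V(u)$. A run from $u$ has at most $N$ steps left when it first visits $r$, so $V(u)\le V(r)$. This proves (a).

Put $g=\nu/m=V/m(r)$. Counting the visits to $u$ at times $0,\dots,\sigma$ in two ways gives
\[
\nu(u)+\prob[X_\sigma=u]=\one[u=r]+\sum_v\nu(v)p(v,u).
\]
Since $m(v)p(v,u)=c(u,v)$ for $v\ne u$, and $m(u)p(u,u)=m(u)-\sum_{v\ne u}c(u,v)$, this reads
\[
\sum_{v\ne u} c(u,v)\,(g(u)-g(v))=\one[u=r]-\prob[X_\sigma=u].
\]
Multiply by $g(u)$ and sum over $u$ to get
\[
\sum_{\{u,v\}}c(u,v)\,(g(u)-g(v))^2=g(r)-\E g(X_\sigma)\le g(r).
\]
Each edge has a positive drop in at most one direction. Dividing by $g(r)^2$ therefore gives (b).
\end{proof}

The factors $V(r)/m(r)$ and $m(r)/V(r)$ in the two bounds are reciprocal. This lets us compare the learner's search with any other one.

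\begin{lemma}[Comparison]\label{lem:compare}
Let $z$ be a random golden path for $x$, and let $X$ be an independent run of $(m,c)$. For all state weights $m^*\ge0$ and move weights $c^*>0$,
\[
\E\left[\ \sum_{t=1}^{|z|}\Delta(e_t)^2\,\frac{c(e_t)}{c^*(e_t)}\ \cdot\ \sum_{j<\sigma}\frac{m^*(X_j)}{m(X_j)}\ \right]\ \le\ \rho_x(m^*,c^*).
\]
\end{lemma}

\begin{proof}
The first sum depends only on $z$ and the second only on $X$, so the expectation factors. By Lemma~\ref{lem:green}(b), the first sum has mean
\[
\sum_{(u,v)}\frac{F_x(u,v)}{c^*(u,v)}\,c(u,v)\Delta(u,v)^2\ \le\ \max_{(u,v)}\frac{F_x(u,v)}{c^*(u,v)}\cdot\frac{m(r)}{V(r)} .
\]
By Lemma~\ref{lem:green}(a), the second has mean at most $\sum_u m^*(u)\cdot V(r)/m(r)$. Multiply the two bounds.
\end{proof}

For $(m^*,c^*)=(m,c)$, the lemma and~\eqref{eq:drops} give the familiar canonical-path estimate $\E\sigma\le T\rho_x$. For learning, the important feature is that the two searches may differ. The left side is sampled using the learner's own, possibly very poor, search. The right side depends only on the competitor, and the unknown loads appear only there.

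\subsection{The Learning Process}

Set
\[
\delta=\frac{\epsilon}{2(1+4RL)},\qquad J=\Big\lceil128\,T^2N^2\ln\frac{2(T+1)}{\delta}\Big\rceil,\qquad \eta=\frac{R}{2LN\sqrt K}.
\]
Start at $w_1=0$. In round $i=1,\dots,K$, draw an example $(x,z)$ and do the following with the search $w_i$.
\begin{enumerate}
\item \textbf{Search.} Run from the root up to time $\sigma=\min\{\tau,N\}$, obtaining $X_0,\dots,X_\sigma$.
\item \textbf{Probe.} For each $t=0,\dots,|z|$, estimate $V(z_t)$ by the average $\hat V_t$ over $J$ independent runs from $z_t$. For $t\ge1$ put
\[
a_t=\Big(\hat V_{t-1}-\hat V_t-\frac1{8T}\Big)_+,\qquad q_t=\frac{a_t^2}{\sum_s a_s^2}.
\]
If all the $a_t$ vanish, let $q$ be uniform.
\item \textbf{Update.} With all gradients taken at $w_i$, let
\[
\xi_i=\sum_{j<\sigma}\nabla\log m_w(X_j)\;-\;\sigma\sum_t q_t\,\nabla\log c_w(e_t).
\]
Let $w_{i+1}$ be the projection of $w_i-\eta\xi_i$ onto the ball of radius $R$.
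\end{enumerate}
The output is $w_i$ for a uniformly random round $i$.

The update lowers the weight of every state the learner visited and raises the weight of the steep golden moves. In form it resembles contrastive divergence~\cite{Hinton}. The weights $q_t$ are what allow a guarantee without mixing.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each round uses at most $(T+1)J+1$ runs of at most $N$ steps, which gives the operation count. Fix $w^*$ with $\|w^*\|\le R$. Consider round $i$, conditioned on the earlier rounds, and define
\[
\ell_i(w)=\sum_t\sum_{j<\sigma}q_t\,\frac{c_{w_i}(e_t)}{c_w(e_t)}\cdot\frac{m_w(X_j)}{m_{w_i}(X_j)} .
\]
The logarithm of each product of ratios is convex in $w$ and vanishes at $w_i$. Using $e^y\ge1+y$ and then the subgradient inequality, we get
\begin{equation}\label{eq:linear}
\sigma+\inner{\xi_i,w^*-w_i}\le\ell_i(w^*).
\end{equation}
Also $\|\xi_i\|\le2LN$, so the left side of~\eqref{eq:linear} is always at most $N(1+4RL)$.

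Call the probes \emph{accurate} if $|\hat V_t-V(z_t)|\le1/(16T)$ for all $t$. Each run contributes a count in $[0,N]$, so by Hoeffding's inequality the probes are accurate with probability at least $1-\delta$. In that case
\[
V(z_{t-1})-V(z_t)-\frac1{4T}\ \le\ a_t\ \le\ V(r)\,\Delta(e_t).
\]
The lower bounds telescope to $\sum_t a_t\ge V(r)-\frac14\ge\frac34V(r)$. Hence $\sum_t a_t^2\ge 9V(r)^2/(16T)$, and so $q_t\le2T\Delta(e_t)^2$. Lemma~\ref{lem:compare}, averaged over $x$, now gives
\begin{equation}\label{eq:competitor}
\E\big[\ell_i(w^*)\,\one[\text{accurate}]\big]\le2T\rho(w^*).
\end{equation}
Writing $\sigma_i$ for the value of $\sigma$ in round $i$, we conclude that
\begin{equation}\label{eq:round}
\E\sigma_i\le2T\rho(w^*)+\frac{\epsilon N}2+\E\inner{\xi_i,w_i-w^*}.
\end{equation}

The last term is handled by the usual analysis of online gradient descent~\cite{Zinkevich}. Projection does not increase distances, so
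\[
\|w_{i+1}-w^*\|^2\le\|w_i-w^*\|^2-2\eta\inner{\xi_i,w_i-w^*}+\eta^2(2LN)^2 .
\]
Summing over $i$ gives
\[
\frac1K\sum_i\inner{\xi_i,w_i-w^*}\le\frac{R^2}{2\eta K}+\frac{\eta(2LN)^2}2=\frac{2RLN}{\sqrt K}\le\frac{\epsilon N}2 .
\]
The problem in round $i$ is independent of $w_i$. So the average of $\E\sigma_i$ over the rounds equals $\E\min\{\tau,N\}$ for the output on a fresh problem. Averaging~\eqref{eq:round} proves the first bound, and Markov's inequality gives the second.
\end{proof}

\begin{remark}[Outliers]
Congestion involves a maximum, but rare golden paths cannot spoil the result. Declare any set of examples of total probability $\alpha$ to be outliers, and leave them out of the loads. Lemma~\ref{lem:compare} holds with the indicator of the remaining examples inserted, and outlier rounds can be treated as inaccurate ones. The same algorithm then fails with probability at most $2T\rho^*/N+\epsilon+\alpha(1+4RL)$.
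\end{remark}

\begin{remark}[Long steps]
In Example~\ref{ex:softmax}, one can replace $\nabla\log m_w(X_j)$ by $\nabla\log c_w(X_j,X_{j+1})$. It has the same conditional mean and the same norm bound, so the theorem is unaffected. Thus the learner never has to enumerate the possible next steps.
\end{remark}

\subsection{Learning Pruning Rules}

For pruning rules, Lemma~\ref{lem:compare} says that a long failed run spends nearly all of its time outside $h^*$, provided that the golden path was open to it. Such a run supplies negative examples, and no probes are needed.

\begin{proof}[Proof of Theorem~\ref{thm:prune}]
In each of $K$ rounds, let $h$ be the current rule of the mistake-bound learner. Draw $(x,z)$ and run the search pruned by $h$ for at most $N$ steps.
\begin{itemize}
\item If some $z_t\notin h_x$, give $(x,z_t)$ to the learner as a positive example.
\item Otherwise, if the run failed, choose $j$ uniformly from $\{0,\dots,N-1\}$ and give it $(x,X_j)$ as a negative example.
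\end{itemize}
In both cases the label disagrees with $h$. We restart the learner whenever it has received $B+1$ examples since the last restart, or exceeds its time bound on an update. We also impose its time bound on evaluations of the rule. The output is the rule of a uniformly random round.

Positive labels always agree with $h^*$. For the negative labels, apply Lemma~\ref{lem:compare} to the pruned search, with $m^*=m\one_{h^*_x}$ and with $c^*$ the unpruned move weights. If $z\subseteq h_x$, the first sum in the lemma is at least $1/T$, by~\eqref{eq:drops}. The second sum counts the visits to $h^*_x$. Therefore
\[
\E\big[\one[z\subseteq h_x]\cdot\#\{j<\sigma:X_j\in h^*_x\}\big]\le TS .
\]
So, whatever happened earlier, a round produces a wrong label with probability at most $TS/N$.

Every stretch of rounds that ends in a restart contains a wrong label. Hence the expected number of examples given to the learner is at most $(B+1)(1+KTS/N)$. Every round whose run fails gives an example. Dividing by $K$ proves the theorem.
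\end{proof}

\section{Discussion}

Golden paths contain no failures, and with many solutions they do not identify the learner's mistakes. For reversible searches neither is needed. If some member of a convex family carries the demonstrated paths with polynomial congestion, then SGD finds a polynomial-time search. The analogous statement holds for every efficiently online-learnable class of pruning rules.

This bears on the choice of architecture. Learned jumps to arbitrary ancestors make a policy more expressive, but Theorem~\ref{thm:jump} shows that a fast policy of this kind may be impossible to recover from its solutions. Hindsight and long revisions can be kept, as in Example~\ref{ex:hindsight}, by making the moves reversible.

The results have limits. Our condition is sufficient, and the two lower bounds rule out natural relaxations of it, but it is not a characterization of all learnable tasks. Theorem~\ref{thm:main} covers training a last layer, and not a whole transformer. The probes have a large polynomial cost, which we have not tried to reduce. We also leave open whether PAC learnability can replace the mistake bound in Theorem~\ref{thm:prune} on general graphs.

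\appendix

\section{Two-Step Backtracking is Hard to Learn}\label{app:jump}

In this appendix and the next we use the commute-time identity~\cite[Chapter 10]{LP}. Consider a walk on a tree that chooses an incident edge with probability proportional to its weight $c$. The expected time to go from $u$ to $v$ and back is $2\sum_e c(e)$ times the sum of the resistances $1/c(e)$ over the path from $u$ to $v$.

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
One-way functions yield a pseudorandom function $f_k:\{0,1\}^n\to\{0,1\}^n$ with key $k\in\{\pm1\}^n$~\cite{GGM,HILL}. That is, for uniform $k$, no polynomial-time oracle algorithm distinguishes $f_k$ from a random function with non-negligible advantage. The problem $x$ is uniform, and its only solution is $y=f_k(x)$.

\emph{The family.} The \emph{main} states are the strings $u\in\{0,1\}^{\le n}$. At a main state, appending either bit has weight $1$ if $|u|<n$. If $u$ is not the root, then $\back$ has weight $1$, and for each $k'\in\{\pm1\}^n$ there is a \emph{guess} step with weight
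\[
4\,e^{\inner{w,k'}}/(2\cosh\lambda)^n,\qquad \lambda=\ln(2n).
\]
After a guess $k'$, the base weights allow exactly one action. It deletes one step if $u$ is a prefix of $f_{k'}(x)$, and two steps otherwise. The family does not depend on $k$. It can be sampled efficiently, because the guess has a product distribution.

Let $w^*=\lambda k$. The guesses then have total weight $4$, and a guess differs from $k$ with probability at most $n/(1+4n^2)\le1/(4n)$. A run contains a guess except with probability at most $(3/7)^{n-1}$. So its first guess reveals $w^*$ with probability $1-o(1)$.

\emph{The teacher is fast.} Watch the run only when it changes its main state. From a non-root $u$, it goes to each child with relative weight $1$ and to the parent with relative weight
\[
b(u)=1+4\prob_{k'}\big[u\text{ is not a prefix of }f_{k'}(x)\big].
\]
If $u$ is a prefix of $y$, then $1\le b(u)\le1+1/n$. Otherwise $b(u)\ge4$. This is a weighted walk on the binary tree. The edges at the root have weight $1$, and the edges below $u$ have $1/b(u)$ times the weight of the edge above $u$.

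The $n$ golden edges therefore have weights in $[1/e,1]$. Each of the $n$ subtrees hanging off the golden path, together with its top edge, has weight at most $\sum_{j\ge0}(2/4)^j=2$. So the round trip takes at most $2\cdot3n\cdot en\le17n^2$ changes of main state in expectation. An action at a main state is not a guess with probability at least $1/5$, and a guess costs two steps. Hence each change takes at most $10$ steps in expectation.

\emph{Learning is hard.} Golden paths and the validator can be simulated with an oracle for $f_k$. If the oracle is a random function, then the test problem is new except with negligible probability, and its solution is uniform. Polynomially many validator calls find it with negligible probability. A successful learner would therefore distinguish $f_k$ from a random function.
\end{proof}

\section{One-Way Search Time is Hard to Match}\label{app:oneway}

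We use the following assumption on Goldreich's generator, in the form given by Daniely and Vardi~\cite{DV}. For every constant $s>1$ there are a constant $k$ and a predicate $Q:\{0,1\}^k\to\{0,1\}$ with this property. Let $\theta$ be uniform in $\{0,1\}^n$, and let $I_1,\dots,I_{n^s}$ be independent uniform ordered $k$-tuples of distinct indices. Given the tuples, no polynomial-time algorithm distinguishes the bits $Q(\theta_{I_j})$ from uniform bits with advantage more than $1/3$.

\begin{proof}[Proof of Theorem~\ref{thm:oneway}]
Fix $k$ and $Q$. Constants in $O(\cdot)$ may depend on them.

\emph{The family.} A problem consists of $n$ random tuples $I_1,\dots,I_n$. Put $y_i=Q(\theta_{I_i})$. A chain has $n$ blocks. Each block starts with the choice of a bit $b$ and continues with $2^k-1$ forced steps. So the tree is a binary tree of \emph{junctions} of depth $n$, joined by corridors whose edges we index by $\alpha\in\{0,1\}^k$. A leaf is a solution if at least $3n/4$ of its choices agree with $y$.

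Let $D(\alpha,v)=\sum_j(\alpha_j+(1-2\alpha_j)v_j)$. This is affine in $v$, and for binary $v$ it is the Hamming distance. Set $\Lambda=2^{100}$. Choose an integer $\lambda$ and positive rationals $a_{b,\alpha}$ such that, for all $b\in\{0,1\}$ and $v\in\{0,1\}^k$,
\[
\sum_\alpha a_{b,\alpha}\,\lambda^{-D(\alpha,v)}=\begin{cases}1&\text{if }Q(v)=b,\\ \Lambda&\text{otherwise.}\end{cases}
\]
This is possible for a large constant $\lambda$, since the matrix of the system tends to the identity as $\lambda\to\infty$. In block $i$ and under choice $b$, give edge $\alpha$ the weight
\[
c_w=4^{i}\,\lambda^{D(\alpha,\,w_{I_i})}/a_{b,\alpha},\qquad w\in\reals^n .
\]
The log-weights are affine in $w$, so this is a family as in Example~\ref{ex:softmax}. The teacher is $w^*=\theta$. Under it, a corridor in block $i$ has total resistance $4^{-i}$ if $b=y_i$, and $\Lambda4^{-i}$ otherwise.

\emph{The teacher is fast.} Watch the run only when it reaches a junction different from the previous one. By the series law for resistances, this is the weighted walk on the binary tree with the corridor resistances above. In particular, its law depends only on $y$. Each of its moves takes $O(1)$ steps in expectation, since the corridors at a junction have $O(1)$ edges whose weights are within a constant factor of each other.

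From a junction that is not a leaf, the walk descends with probability at least $4/5$. It descends through a wrong choice with probability at most $1/\Lambda$. So it reaches a leaf in at most $5n/3$ moves in expectation. By Hoeffding's inequality, it does so within $20n$ moves except with probability $e^{-3n}$. The probability of at least $n/4$ wrong descents in $20n$ moves is at most $2^{20n}\Lambda^{-n/4}\le e^{-3n}$. Hence, except with probability $2e^{-3n}$, the first leaf is reached within $20n$ moves and is a solution.

The junction tree has total weight $O(8^n)$, and every path in it has resistance $O(1)$. So from any leaf, the expected number of moves to reach the leaf $y$ is $O(8^n)$. As $8<e^3$, we get $\E\tau=O(n)$.

\emph{Learning is hard.} Suppose that the learner in the theorem exists. All the parameters and the input length are at most $n^2$ for large $n$. So the learner and the solver use at most $n^a$ operations, where $a$ does not depend on $k$ or $Q$. Apply the assumption with $s=a+2$.

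Given tuples and challenge bits, group them into $n^a+1$ problems and use the challenge bits as the strings $y$. Simulate the validator from $y$. Generate each golden path by running the junction walk, and abort if it finds no solution in $20n$ moves. Train on the first $n^a$ problems, and accept if the solver solves the last one.

With pseudorandom bits we accept with probability at least $1/2-o(1)$. With uniform bits, the last string $y$ is independent of the solver and its input. Each of the guesses that the solver makes while receiving only rejections is then a solution with probability at most $e^{-n/8}$. So we accept with probability $o(1)$, and the advantage exceeds $1/3$.
\end{proof}

\section{Calculations for the Examples}\label{app:examples}

\subsection{The critic with hindsight}

Besides the root, the states in Example~\ref{ex:hindsight} are the pairs $(y,t)$ with $\pi_0(y)>0$ and $0\le t<n$. A pair is a solution if the validator accepts $y$. From the root, the base search draws $y\sim\pi_0$ and goes to $(y,0)$. From $(y,t)$ it takes one of two actions, each with probability $1/2$.
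\begin{itemize}
\item It regenerates the steps after $t$ from $\pi_0$, or returns to the root if $t=0$.
\item It proposes a uniform index $t'$ and moves to $(y,t')$ with probability $\min\{1,\gamma^{t-t'}\}$.
\end{itemize}
This search is reversible, with $m(r)=1/2$, $m(y,t)=\gamma^{-t}\pi_0(y)$, and
\[
c\big(r,(y,0)\big)=\frac{\pi_0(y)}2,\qquad
c\big((y,t),(y',t)\big)=\frac{\pi_0(y)\pi_0(y')}{2\gamma^{t}\,\pi_0(y_{\le t})},\qquad
c\big((y,t),(y,t')\big)=\frac{\pi_0(y)}{2n\,\gamma^{\min\{t,t'\}}} .
\]
The middle formula applies when $t\ge1$, $y\ne y'$ and $y_{\le t}=y'_{\le t}$.

The learner turns a demonstrated chain into a golden path as follows. Let $y^t$ consist of the first $t$ demonstrated steps followed by a fresh completion from $\pi_0$. The path is
\[
r,\ (y^1,0),\ (y^1,1),\ (y^2,1),\ (y^2,2),\ \dots,\ (y^n,n-1),
\]
with consecutive repetitions removed. We put the root in $h^*$, and then (ii) says that the whole path lies in $h^*$.

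By (i), $\prob[y^t=y]\le\gamma^{-t}\pi_0(y)$. So the ratio of load to weight is at most $2/\gamma$ on the first move, and at most $2n/\gamma$ on a move from $(y,t-1)$ to $(y,t)$. Given $y^{t+1}=y'$, the chain $y^t$ is a fresh completion of $y'_{\le t}$. So the move from $(y,t)$ to $(y',t)$ has load at most $\gamma^{-t-1}\pi_0(y')\pi_0(y)/\pi_0(y_{\le t})$, and its ratio is at most $2/\gamma$. By (iii), the total weight of $h^*$ is at most $1/2+\kappa n$. Since (ii) and (iii) at $t=0$ force $\kappa\ge1$, the congestion is at most $3\kappa n^2/\gamma$.

\subsection{Parity with synonyms}

In Example~\ref{ex:parity}, the indicators of a violated constraint are $(1-s(a_{i,j})s(a_{i,j-1})x_{i,\pi(j)})/2$ and $(1-s(a_{i,n/2}))/2$. Both are linear in the features. So there is a vector $w^*$ of norm $O(\sqrt T\log T)$ that multiplies the weight of a word by $1/T$ for each constraint it violates. The edge into a prefix $u$ with $v(u)$ violations then has weight $2^{-|u|}T^{-v(u)}$. On golden prefixes this equals the load.

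A sequence of meanings is determined by the set of constraints it violates and the meaning of the first word of its unfinished block. Hence the edges at any one depth have total weight at most $2(1+1/T)^T\le2e$. It follows that $\rho(w^*)=\sum_u m_{w^*}(u)\le4eT\le11T$.

Next consider a policy that only moves forward. The first word of block $i$ must mean $\prod_{j\le n/2}x_{i,\pi(j)}$, and the row $x_i$ is independent of the earlier rows and words. Sample the softmax by adding independent Gumbel variables to the logits, and condition on these variables. The chosen word then maximizes one of four affine functions of $x_i$, so its meaning is a function of six halfspaces.

A halfspace has total influence at most $\sqrt n$, and the correlation of a Boolean function with a parity is at most the influence of any variable in that parity~\cite{ODonnell}. The correlation here is therefore at most $6\sqrt n/(n/2)=12/\sqrt n$. So each block starts correctly with conditional probability at most $1/2+6/\sqrt n$.

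Finally, at $w=0$ the moves of the search do not depend on $x$. Each fixed leaf is a solution with probability at most $2^{-n^2/2}$, so $N$ steps find a solution with probability at most $N2^{-n^2/2}$.

\end{document}
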